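# WHICH NUMBERS OF LOCAL STEPS DOES FEDERATED LEARNING NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Federated Learning (FL), clients take $K$ local gradient steps between aggregations. Decaying $K$ to 1 has been proposed as a way to reach the true minimiser on heterogeneous data. Every such schedule draws $K$ from some set of values, which we call its *menu*. We ask which menus allow fast training. For quadratic objectives with condition number $\kappa$ and similar client Hessians, we determine the optimal number of rounds for every menu containing 1, to within a factor $O(\log^{3/2}\kappa)$. The lower bounds hold for all adaptive, randomised servers. The answer follows one rule: a set of distinct step counts can imitate a single count whose reciprocal is the sum of their reciprocals. For three families, and a fixed similarity level, we find the rounds per digit of accuracy up to constant factors. The best menu with $m$ values needs $(\kappa/\log^{m-1}\kappa)^{1/(2m)}$. Clients that take either one step or at least $\kappa$ steps need $\kappa^{1/3}$. The values visited by geometric decay from $\kappa$ need $\log\kappa$, and no menu does better.

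## 1 INTRODUCTION

Federated Learning trains a shared model on data that stays with its owners. In Federated Averaging (McMahan et al., 2017), each client takes $K$ gradient steps from the global model and the server averages the results. Reddi et al. (2020) let the server pass the averaged update to an optimiser of its choice. We call this scheme FedSGD, following the paper that prompted this work (Anonymous).

With heterogeneous clients, a fixed $K>1$ gains speed at the expense of accuracy. Charles & Konečný (2020; 2021) showed that on quadratics FedSGD minimises a better-conditioned surrogate loss with a different minimiser. Wang (2026) found the exact worst-case trade-off for a fixed local update. Patel et al. (2026) sharpened the rates of Local SGD under Hessian similarity, and Mangold et al. (2025) reduced its bias by Richardson–Romberg extrapolation.

Two kinds of remedy reach the true minimiser. DANE (Shamir et al., 2014) and SCAFFOLD (Karimireddy et al., 2020) change what the clients compute. Alternatively, the clients can be left alone and $K$ varied. Anonymous proved convergence on quadratics when $K$ decays to 1, and experimented with the schedule $K_t=\lceil K_0d^t\rceil$. Mills et al. (2023) derived schedules by optimising an upper bound, and Hou et al. (2022) switch once from local to global steps. These analyses do not say whether the intermediate values of $K$ are needed. Neither do lower bounds for unrestricted clients (Arjevani & Shamir, 2015) or for a single matrix–vector oracle (Dereziński et al., 2026; Shamir, 2026).

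In this paper we treat the set of available values of $K$ as a resource, which to our knowledge has not been done before. Our contributions are: (1) upper and lower bounds on the round complexity of every menu containing 1, within a factor $O(\log^{3/2}\kappa)$ of each other; (2) rates sharp up to constants for geometric menus, menus with a minimum workload, and the best menus of a given size; (3) a proof that plain local steps cost a logarithmic factor more rounds than local linear solves, however $K$ is chosen.

## 2 FedSGD with a Menu of Local Step Counts

### 2.1 The FedSGD Algorithm

Client $i\sim\mathcal P$ has loss $f_i(x)=\frac12(x-c_i)^\top A_i(x-c_i)$, with $A_i$ symmetric and $c_i$ bounded. The true loss $f=\mathbb E[f_i]$ has Hessian $A=\mathbb E[A_i]$ and minimiser $x^*$. We fix the client learning rate at $1/L$, where $L$ bounds the curvature, and rescale so that $L=1$. We assume

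$$\kappa^{-1}I\preceq A_i\preceq I,\qquad \mathbb E[A_i^{-1}]\preceq\rho A^{-1}.\tag{1}$$

The parameter $\rho$ compares the arithmetic and harmonic means of the Hessians. One may always take $\rho=\kappa$, and $\|A_i-A\|\le\delta$ permits $\rho=1+\delta\kappa$. The Hessians need not commute, and our bounds do not depend on the spread of the $c_i$.

All clients participate and use exact gradients. A round of $K$ steps from $x$ therefore returns the averaged model

$$F_K(x)=M_Kx+\mathbb E[(I-(I-A_i)^K)c_i],\qquad M_K=\mathbb E[(I-A_i)^K].\tag{2}$$

A *menu* is a set $\mathcal K$ of positive integers containing 1. In each round a *server* chooses any $x$ and any $K\in\mathcal K$, and observes only $F_K(x)$. It may be adaptive and randomised, with unlimited memory and computation. Let $T_{\mathcal K}$ be the least round budget with which some server outputs $\hat x$ satisfying

$$f(\hat x)-f(x^*)\le\varepsilon\,(f(0)-f(x^*))$$

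with probability at least $1/2$, on every population obeying Equation 1, in every dimension.

Our server obtains the true gradient as $\nabla f(x)=x-F_1(x)$. It uses the other values of $K$ only for preconditioning, through $M_Kg=F_K(x+g)-F_K(x)$. For a finite set $Z\subseteq\mathcal K$, define

$$\Lambda(Z)=\sum_{K\in Z}\frac1K,\qquad p_Z(a)=\sum_{K\in Z}(1-a)^K\prod_{K'\in Z\setminus\{K\}}\frac{K'}{K'-K},\tag{3}$$

with the convention $p_\emptyset=1$. Given weights $W_j>0$ and sets $Z_j$, put $B_j=W_j\mathbb E[p_{Z_j}(A_i)]$. A product $B_jg$ costs $2|Z_j|$ rounds. Put $L_j=\rho W_j\Lambda(Z_j)$, or $L_j=W_j$ if $Z_j$ is empty.

**Algorithm 1** FedSGD with a menu: ServerUpdate

1. Set $x\leftarrow0$, $v\leftarrow0$ and $\tau\leftarrow1/\sum_j\sqrt{L_j}$.
2. Repeat $\lceil\tau^{-1}\log(8/\varepsilon)\rceil$ times:
   - Set $u\leftarrow(x+\tau v)/(1+\tau)$ and $g\leftarrow u-F_1(u)$.
   - Draw $j$ with probability $\tau\sqrt{L_j}$ and compute $h\leftarrow B_jg$.
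   - Set $x\leftarrow u-h/L_j$ and $v\leftarrow(1-\tau)v+\tau u-h/\sqrt{L_j}$.
3. Return $x$.

The iteration is accelerated coordinate descent with non-uniform sampling (Allen-Zhu et al., 2016; Nesterov & Stich, 2017), in the form given by Tu et al. (2017). Preconditioning with $\mathbb E[A_i^{-1}]$ is the idea behind DANE. Building an inverse from exponentials at geometrically spaced times is also known (Sachdeva & Vishnoi, 2013).

### 2.2 Convergence Analysis of FedSGD with a Menu

Throughout, $\kappa\ge1000$, $40\le\rho\le\kappa$ and $0<\varepsilon\le1/16$. The notations $\lesssim$, $\gtrsim$, $\asymp$ and $C$ involve absolute constants unless stated otherwise. Proofs are in Appendix A.

For real $k\ge1$, let $K_-(k)$ be the largest menu value not exceeding $k$. Let $N(k)$ be the least number of distinct menu values above $k$ whose reciprocals sum to at least $1/k$, with $N(k)=\infty$ if no finite number suffices. The cost of imitating $k$ local steps is

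$$\chi(k)=\min\left\{\sqrt k,\ \sqrt{\frac{\rho k}{K_-(k)}},\ \sqrt\rho\,N(k)\right\}.\tag{4}$$

The three terms correspond to accelerating the gradient, accelerating a shorter local run, and extrapolating from several longer runs.

**Theorem 1** *For every menu,*

$$T_{\mathcal K}\lesssim\log(1/\varepsilon)\sum_{j=0}^{\lfloor\log_2\kappa\rfloor}\chi(2^j).\tag{5}$$

Our main result is that no server has a substantially better option than these three.

**Theorem 2** *For every menu,*

$$T_{\mathcal K}\gtrsim\log(1/\varepsilon)\,\max\left\{\sqrt\rho\,\log\frac{2\kappa}{\rho},\ \sup_{1\le k\le\kappa}\frac{\chi(k)}{\sqrt{\log 2k}}\right\}.\tag{6}$$

*This holds even if every client satisfies $\|c_i\|\le3\|x^*\|$.*

The proof constructs a one-parameter family of scalar populations on which every $M_K$ is a rational function of degree at most three. Each round then supplies at most three poles for approximating the inverse curvature. Their positions determine what the round is worth.

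If clients could return $A_i^{-1}g$, accelerated preconditioned descent would need $O(\sqrt\rho\log(1/\varepsilon))$ rounds. The first term of Equation 6 separates plain local steps from such clients, even when every $K$ is allowed.

**Corollary 1** *Let $K_0$ be an integer with $\rho\le K_0\le\kappa$.*

*(a) If $\mathcal K=\{\lceil K_0d^t\rceil:t=0,1,\dots\}$ with $1/2\le d<1$, then*

$$T_{\mathcal K}\asymp\sqrt\rho\left(\sqrt{\kappa/K_0}+\log(2\kappa/\rho)\right)\log(1/\varepsilon).$$

*The lower bound holds for every menu whose values are at most $K_0$.*

*(b) If $\mathcal K=\{1\}\cup\{K_0,K_0+1,\dots\}$, then*

$$T_{\mathcal K}\asymp\sqrt\rho\left((K_0/\rho)^{1/3}+\log(2\kappa/\rho)\right)\log(1/\varepsilon).$$

*(c) Fix $m\ge1$ and $\rho$. For large $\kappa$, with constants depending only on $m$ and $\rho$,*

$$\min_{|\mathcal K|=m}T_{\mathcal K}\asymp\left(\frac{\kappa}{\log^{m-1}\kappa}\right)^{1/(2m)}\log(1/\varepsilon).$$

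Write $\chi^*=\sup_{k\le\kappa}\chi(k)$. Up to constants, the two theorems place $T_{\mathcal K}/\log(1/\varepsilon)$ between $\chi^*/\sqrt{\log\kappa}$ and $\chi^*\log\kappa$. For fixed $\rho$, both ends are attained. The upper end occurs in (a) with $K_0=\lfloor\kappa\rfloor$, and the lower end occurs for the menus constructed in (c) with $m\ge2$.

## 3 Illustrative Example

To precondition a direction of curvature $a$, the server needs a filter $p_Z$ that is not small at $a$. Suppose that any round with more than one step must have at least 10. Writing $b=1-a$, Equation 3 gives the following filters.

| $Z$ | $p_Z(a)$ | $1/\Lambda(Z)$ | $p_Z(0.1)$ | $p_Z(0.3)$ |
|---|---|---|---|---|
| $\{10\}$ | $b^{10}$ | 10 | 0.349 | 0.028 |
| $\{10,20,30\}$ | $3b^{10}-3b^{20}+b^{30}$ | 5.45 | 0.724 | 0.082 |
| $\{10,11,12\}$ | $66b^{10}-120b^{11}+55b^{12}$ | 3.65 | 0.889 | 0.253 |

Despite their signed coefficients, these filters stay in $[0,1]$. Each reaches curvatures of order $\Lambda(Z)$, as a single run of $1/\Lambda(Z)$ steps would.

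More generally, $n\le K_0$ consecutive values starting at $K_0$ imitate about $K_0/n$ steps, at a cost of order $n$. Accelerated gradient rounds handle the larger curvatures at a cost of order $\sqrt{K_0/n}$. Algorithm 1 samples expensive filters rarely, so these costs add, and balancing them gives the exponent $1/3$. In contrast, $n$ multiples of $K_0$ imitate only about $K_0/\log n$ steps. Allowing "at least one epoch" can thus be polynomially faster than allowing "a whole number of epochs".

## 4 Evaluation

Our evaluation is analytic, and we ran no experiments. Table 1 compares menus for fixed $\rho$ and integer $\kappa$. Its second row is derived in Appendix A.3, and the others follow from Section 2.2.

Table 1: Order of $T_{\mathcal K}/\log(1/\varepsilon)$.

| Menu | Rounds |
|---|---|
| $\{1\}$ | $\kappa^{1/2}$ |
| $\{1,\kappa,2\kappa,3\kappa,\dots\}$ | between $\kappa^{1/2}/\log\kappa$ and $\kappa^{1/2}$ |
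| $\{1,\kappa,\kappa+1,\kappa+2,\dots\}$ | $\kappa^{1/3}$ |
| Best two values | $(\kappa/\log\kappa)^{1/4}$ |
| Best three values | $(\kappa/\log^2\kappa)^{1/6}$ |
| Geometric decay from $\kappa$ | $\log\kappa$ |
| All positive integers | $\log\kappa$ |

The upper bounds let the server revisit values of $K$, so they are not guarantees for a monotone schedule. The lower bounds cover monotone schedules and any server optimiser. They use a continuum of clients in high dimension, and concern the class in Equation 1 rather than its subclass $\|A_i-A\|\le\delta$.

The coefficients of $p_Z$ can be exponentially large in $|Z|$, so the method for Corollary 1(b) needs accurate replies. The methods for (a) and (c) need only $|Z|\le1$.

## 5 Conclusion

We determined the round complexity of FedSGD on quadratics for every menu up to logarithmic factors, and for three families up to constants. For a fixed similarity level, any bounded number of distinct values of $K$ leaves a polynomial dependence on $\kappa$. The values visited by geometric decay reduce this to a logarithm, which is optimal. A constant-factor formula for every menu remains open, as do extensions to sampled clients and non-quadratic losses.

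## REFERENCES

Z. Allen-Zhu, Z. Qu, P. Richtárik, and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML*, 2016.

Anonymous. Faster federated learning with decaying number of local SGD steps. Manuscript under double-blind review.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

Z. Charles and J. Konečný. On the outsized importance of learning rates in local update methods. *arXiv:2007.00878*, 2020.

Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*, 2021.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *Journal of the ACM*, 71(4), 2024.

M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. *arXiv:2602.04842*, 2026.

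C. Hou, K. K. Thekumparampil, G. Fanti, and S. Oh. FedChain: Chained algorithms for near-optimal communication cost in federated learning. *ICLR*, 2022.

S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines. Refined analysis of constant step size federated averaging and federated Richardson-Romberg extrapolation. *AISTATS*, 2025.

B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

J. Mills, J. Hu, and G. Min. Faster federated learning with decaying number of local SGD steps. *arXiv:2305.09628*, 2023.

Y. Nesterov and S. U. Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. *SIAM Journal on Optimization*, 27(1), 2017.

K. K. Patel et al. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. *arXiv:2607.14731*, 2026.

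S. Reddi et al. Adaptive federated optimization. *arXiv:2003.00295*, 2020.

S. Sachdeva and N. K. Vishnoi. Matrix inversion is as easy as exponentiation. *arXiv:1305.0526*, 2013.

O. Shamir. A simple complexity lower bound for solving $Ax=b$. *arXiv:2609.10874*, 2026.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

S. Tu et al. Breaking locality accelerates block Gauss-Seidel. *arXiv:1701.03863*, 2017.

M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. *arXiv:2611.24057*, 2026.

# APPENDIX A PROOF OF THEOREMS

## A.1 THEOREM 1

### A.1.1 LEMMA 1

Let $Z$ be finite and non-empty, and put $\Lambda=\Lambda(Z)$. Then $0\le p_Z(a)\le\min\{1,\Lambda/a\}$ on $(0,1]$. Moreover, $p_Z(a)\ge2/9$ for $a\le\min\{\Lambda,1\}/4$.

**Proof** Let $X$ be a sum of independent exponential variables with rates $K\in Z$. Expanding its Laplace transform $\prod_KK/(K+t)$ in partial fractions gives

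$$p_Z(a)=\Pr[X>-\log(1-a)].$$

Since $\mathbb EX=\Lambda$ and $-\log(1-a)\ge a$, Markov's inequality gives the first claim. For the second, $-\log(1-a)\le4a/3\le\Lambda/3$ and $\mathbb EX^2\le2\Lambda^2$. The Paley–Zygmund inequality gives $p_Z(a)\ge(2/3)^2/2$. ∎

### A.1.2 LEMMA 2

If finitely many pairs $(W_j,Z_j)$ satisfy $\sum_jW_jp_{Z_j}(a)\ge1/a$ on $[1/\kappa,1]$, then

$$T_{\mathcal K}\lesssim\log(1/\varepsilon)\sum_j\max\{1,|Z_j|\}\sqrt{L_j}.$$

**Proof** Lemma 1 and Equation 1 give $0\preceq B_j\preceq L_jA^{-1}$. The hypothesis and operator convexity of the inverse give

$$B:=\sum_jB_j\succeq\mathbb E[A_i^{-1}]\succeq A^{-1}.$$

In particular $\sum_jL_j\ge1$, so $\tau\le1$. Write $|v|^2=v^\top B^{-1}v$ and $\Psi=f(x)-f(x^*)+\frac12|v-x^*|^2$.

Consider one iteration, and put $\bar v=(1-\tau)v+\tau u$. Since $0\preceq X\preceq Y$ implies $XY^{-1}X\preceq X$, we have $B_jAB_j\preceq L_jB_j$ and $B_jB^{-1}B_j\preceq B_j$. Also $\mathbb E[h/\sqrt{L_j}]=\tau Bg$. With $\Delta=\mathbb E_j[g^\top B_jg/(2L_j)]$, it follows that

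$$\mathbb Ef(x^+)\le f(u)-\Delta,$$

$$\tfrac12\mathbb E|v^+-x^*|^2\le\tfrac{1-\tau}2|v-x^*|^2+\tfrac\tau2|u-x^*|^2-\tau g^\top(\bar v-x^*)+\Delta.$$

The definition of $u$ gives $\tau(\bar v-x^*)=\tau(u-x^*)+(1-\tau)(u-x)$. Convexity and $A\succeq B^{-1}$ give

$$g^\top(u-x)\ge f(u)-f(x),\qquad g^\top(u-x^*)\ge f(u)-f(x^*)+\tfrac12|u-x^*|^2.$$

Combining these inequalities yields $\mathbb E\Psi^+\le(1-\tau)\Psi$.

Initially $\Psi\le2(f(0)-f(x^*))$, so by Markov's inequality the output fails with probability at most $1/4$. An iteration uses $1+2\tau\sum_j|Z_j|\sqrt{L_j}$ rounds in expectation. Stopping at four times the expected total adds at most $1/4$ to the failure probability. ∎

### A.1.3 PROOF OF THEOREM 1

For each $k=2^j\le\kappa$, set $W_j=36k$. According to which term attains the minimum in Equation 4, let $Z_j$ be empty, or $\{K_-(k)\}$, or the $N(k)$ smallest menu values above $k$.

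In the last two cases $\Lambda(Z_j)\ge1/k$. In the last case minimality also gives $\Lambda(Z_j)<2/k$. Hence $\max\{1,|Z_j|\}\sqrt{L_j}\le9\chi(k)$.

By Lemma 1, $W_jp_{Z_j}(a)\ge8k\ge1/a$ on $[1/(8k),1/(4k)]$. The set $Z_0$ is empty, so its term is at least $1/a$ on $[1/8,1]$. These intervals cover $[1/\kappa,1]$ and all terms are non-negative, so Lemma 2 applies. ∎

## A.2 THEOREM 2

For a measure $\nu$ on $[0,\infty)$, write $\hat\nu(K)=\int e^{-Ks}d\nu(s)$, and let $\|\nu\|$ be its total variation norm. Lemmas 3–5 build the hard populations. Lemmas 6 and 7 bound the progress of any server on them.

### A.2.1 LEMMA 3

Let $0<9\lambda\le\theta\le1/2$. There is a probability density $\pi_\theta$ on $(0,\infty)$ with

$$\hat\pi_\theta(K)=\big((1+K\lambda)^3+K\theta\big)^{-2}.\tag{7}$$

It has mean $6\lambda+2\theta$, and satisfies $\pi_\theta(s)\le4\theta^{-2}se^{-s}$ and $\int s^{-1}\pi_\theta(s)ds\le4/\theta$.

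**Proof** Put $r=\theta/\lambda\ge9$. Let $u_0\in(0,1)$ solve $u_0^3=r(1-u_0)$, and put $\omega^2=r+3u_0^2/4$. With $u=1+K\lambda$,

$$(1+K\lambda)^3+K\theta=(u-u_0)\big((u+u_0/2)^2+\omega^2\big).$$

The reciprocal of this cubic is the Laplace transform of

$$h(s)=\frac{e^{-(1-u_0)s/\lambda}}{\lambda\omega}\int_0^{s/\lambda}e^{-3u_0t/2}\sin(\omega t)\,dt.$$

By the second mean value theorem, the integral equals $\int_0^{t_0}\sin(\omega t)dt$ for some $t_0\ge0$, so it lies in $[0,2/\omega]$. Also $u_0\ge8/9$, so $(1-u_0)/\lambda=u_0^3/\theta\ge1$. Therefore $0\le h(s)\le2e^{-s}/\theta$.

The transform and its derivative at $K=0$ show that $h$ has mass 1 and mean $3\lambda+\theta$. Taking $\pi_\theta=h*h$ gives Equation 7, the mean and the pointwise bound. Splitting the last integral at $s=\theta/2$ bounds it by $2/\theta+2/\theta$. ∎

### A.2.2 LEMMA 4

Let $Z$ be a possibly infinite set of positive integers with $\Lambda(Z)\le1/k$, and let $n\ge1$ be an integer. There are a probability measure $\eta$ with mean $100n/k$ and a real signed measure $\sigma$ with $\|\sigma\|\le2^{-n}$, both on $[0,\infty)$, such that $\hat\eta=\hat\sigma$ on $Z$.

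**Proof** We use a Blaschke product, as in the classical proof of Müntz's theorem (see Borwein & Erdélyi, 1995). By taking convolution powers, it suffices to treat $n=1$. By rescaling, we may assume $k=1$, so that $Z$ consists of reals $K\ge1$ with $\sum1/K\le1$.

Put $\delta=1/200$ and $b(\zeta)=\prod_{K\in Z}(K-\zeta)/(K+\zeta)$. On $\operatorname{Re}\zeta\ge-\delta$ we have $|K+\zeta|\ge3K/4$ and $|K-\zeta|\le|K+\zeta|+2\delta$. Thus every partial product has modulus at most $e^{8\delta/3}<2$, and each factor is within $8|\zeta|/(3K)$ of 1. The product converges locally uniformly, and telescoping gives

$$|1-b(\zeta)|\le6\min\{1,|\zeta|\}.$$

Let $\eta$ be exponential with rate $2\delta$, and put $G=\hat\eta\,(1-b)$. On the same half-plane $|2\delta+\zeta|\ge|\zeta|$, so $|G(\zeta)|\le12\delta\min\{1,1/|\zeta|\}$. The integral of $|G|^2$ along every vertical line in the half-plane is therefore at most $576\delta^2$.

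By the Paley–Wiener theorem, $G=\hat\sigma$ for a function $\sigma$ on $[0,\infty)$ with $\int|\sigma|^2e^{2\delta s}ds\le576\delta^2/(2\pi)$. Conjugate symmetry makes $\sigma$ real. Cauchy–Schwarz gives $\|\sigma\|^2\le144\delta/\pi<1/4$. Finally, $b=0$ on $Z$, so $\hat\sigma=\hat\eta$ there. ∎

### A.2.3 LEMMA 5

Call $(\lambda,Z)$ *admissible* if $1/\kappa\le\lambda\le10^{-3}$ and one of the following holds:

- $Z$ is empty.
- For some $k\in[2,\kappa]$, we have $\Lambda(Z)\le1/k$ and $\lambda=100\lceil4\log_2k\rceil/k$.

For such a pair, put $\beta=\rho/8\ge5$, $y_1=45\lambda/\beta\le9\lambda$ and $J=[y_1,1/4]$. For each $y\in J$ there is a random pair $(a,c)$, with $a\in[1/\kappa,1]$, for which $M_K(y)=\mathbb E(1-a)^K$ and $z(y)=1-M_1(y)$ satisfy:

(i) $\mathbb E[a]\,\mathbb E[1/a]\le\rho$, $|c|\le3/z(y)$, and $\mathbb E[(1-(1-a)^K)c]=1$ for all $K\ge1$.

(ii) There are constants $\alpha_K,\alpha_K'$, independent of $y$ and with $\alpha_K=0$ for $K\in Z$, such that

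$$M_K(y)=\frac{\alpha_K(y+q_K)^{-2}+\alpha'_K}{1+\beta y},\qquad q_K=18\lambda+\frac{(1+K\lambda)^3}{K}.\tag{8}$$

(iii) The rational function $z$ vanishes at some $-y_0$ with $0<y_0<y_1$.

**Proof** If $Z$ is empty, take $k=\kappa$, $\sigma=0$ and $\eta$ the point mass at 0. Otherwise apply Lemma 4 with $n=\lceil4\log_2k\rceil$. In both cases $1/k\le\lambda$, the mean of $\eta$ is at most $\lambda$, and $\|\sigma\|\le k^{-4}$.

For $y\in[-9\lambda,1/4]$, put $\theta=18\lambda+y\in[9\lambda,1/2]$. By Lemma 3, $\Pi(s)=\lambda^{-2}se^{-s}$ dominates every $\pi_\theta$. Hence $|\sigma|*\Pi-\sigma*\pi_\theta$ is a non-negative measure. Its mass $D$ is independent of $y$, and $D\le k^{-4}(k^2+1)\le1/k$. Define the probability measure

$$\nu_y=\frac{\eta*\pi_\theta+(|\sigma|*\Pi-\sigma*\pi_\theta)}{1+D}.$$

For $s\sim\nu_y$, let $a'=1-(1-1/k)e^{-s}$. Then $1/k\le a'\le\min\{1,1/k+s\}$ and $1/a'\le1+1/s$. Treating the two parts of $\nu_y$ separately gives

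$$\mathbb Ea'\le\tfrac1k+\lambda+(6\lambda+2\theta)+D\le45\lambda+2y\le3\theta,\tag{9}$$

$$\mathbb E[1/a']\le1+4/\theta+Dk\le5/\theta.$$

Now let $y\in J$ and $\varphi=\beta y/(1+\beta y)$. Set $(a,c)=(1,1/\varphi)$ with probability $\varphi$, and $(a,c)=(a',0)$ otherwise. The last identity in (i) is immediate. The other two claims follow from

$$\mathbb E[a]\,\mathbb E[1/a]\le(3\theta+\beta y)\frac5\theta\le15+5\beta\le\rho,\qquad \frac z\varphi=1+\frac{\mathbb Ea'}{\beta y}\le3.$$

We have $M_K=(1-1/k)^K\hat\nu_y(K)/(1+\beta y)$. The part of $\hat\nu_y(K)$ that depends on $y$ is $(\hat\eta(K)-\hat\sigma(K))\hat\pi_\theta(K)/(1+D)$. Equation 7 now gives (ii).

Finally, $z=(\mathbb Ea'+\beta y)/(1+\beta y)$ as rational functions, and Equation 9 holds on $[-y_1,0]$. The numerator is positive at 0 and at most $-2y_1$ at $-y_1$. The denominator is at least $1-45\lambda>0$ on this interval. This proves (iii). ∎

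### A.2.4 LEMMA 6

For an admissible pair, define the *worth* of a round by

$$w(K)=\sqrt\lambda+\mathbf 1_{K\notin Z}\sqrt{\frac{K\lambda}{\rho(1+K\lambda)^3}}.\tag{10}$$

For each $T\ge1$ there is a finitely supported probability measure $P$ on $J$ with the following property. For all $K_1,\dots,K_T$, and every real linear combination $R$ of the products $\prod_{t\in S}M_{K_t}$ with $S\subseteq\{1,\dots,T\}$,

$$\int(1-zR)^2dP\ge\tfrac12\exp\Big(-C\sum_tw(K_t)\Big).$$

**Proof** We use a Bernstein–Walsh argument. By Equation 8,

$$G(y):=1-z(y)R(y)=\frac{Q(y)}{\prod_{l=1}^n(1+y/b_l)},\qquad\deg Q\le n\le3T+3.$$

For each of $K=1,K_1,\dots,K_T$, the list $(b_l)$ contains one copy of $1/\beta$ and, if $K\notin Z$, two copies of $q_K$. Every $b_l$ is at least $2y_1$, so $R$ is finite at $-y_0$ and $G(-y_0)=1$.

The map $y(v)=(y_1+v^2/4)/(1+v^2)$ sends the real line into $J$. Put

$$\omega(b)=\sqrt{\frac{y_1+b}{1/4+b}},\qquad\omega_0=\omega(y_0),\qquad\omega_l=\omega(b_l),\qquad r_l=\frac{\omega_0}{\omega_l}.$$

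Then $y(i\omega_0)=-y_0$, and

$$r_l^2\le\frac{2y_1}{y_1+b_l}+8y_1\le\frac34.\tag{11}$$

The function $G(y(v))$ is a polynomial of degree at most $2n$ divided by $\prod_l(v^2+\omega_l^2)$. Therefore

$$H(v)=G(y(v))\prod_l\frac{v-i\omega_l}{v+i\omega_l}$$

is bounded and analytic in the upper half-plane, and has modulus $|G(y(v))|$ on the real line. Let $P_0$ be the image under $y$ of the Cauchy law with scale $\omega_0$. Poisson's formula and Cauchy–Schwarz give

$$\int G^2dP_0\ge|H(i\omega_0)|^2=\prod_l\Big(\frac{1-r_l}{1+r_l}\Big)^2\ge\exp\Big(-16\sum_lr_l\Big),$$

where we used $\log\frac{1+r}{1-r}\le\frac{2r}{1-r^2}$.

Since $y_1=360\lambda/\rho$, Equation 11 gives $r_l\lesssim\sqrt\lambda$ when $b_l=1/\beta$, and $r_l\lesssim w(K)$ when $b_l=q_K$. The extra entry $K=1$ is absorbed because $w(1)\le2\sqrt\lambda\le2w(K_1)$. Thus $\sum_lr_l\lesssim\sum_tw(K_t)$.

It remains to discretise $P_0$. Consider all functions $Q(y)/\prod_{l\le3T+3}(1+e_ly)$ with $0\le e_l\le1/(2y_1)$, where $Q$ has degree at most $3T+3$ and a coefficient vector of unit norm. They form a compact set of non-zero continuous functions on $J$. Their squares are equicontinuous, and their squared $L^2(P_0)$ norms are bounded away from zero because $P_0$ has full support.

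Collapsing each cell of a sufficiently fine partition of $J$ to a point therefore gives a measure $P$ that retains at least half of each squared norm. Every $G$ is a multiple of such a function. ∎

### A.2.5 LEMMA 7

Let $w_1,\dots,w_m$ be the worths of any $m$ admissible pairs, and put $\bar w=\sup_{K\in\mathcal K}\frac1m\sum_jw_j(K)$. Then $T_{\mathcal K}\gtrsim\log(1/\varepsilon)/\bar w$, even on populations with $\|c_i\|\le3\|x^*\|$.

**Proof** Consider a successful server with budget $T$. Necessarily $T\ge1$, and we may assume that it uses exactly $T$ rounds. Take the measures $P_j$ from Lemma 6.

*The population.* For every $j$ and every atom $y$ of $P_j$, create a block of $d_0$ coordinates, where $d_0$ is $8(T+1)$ times the number of blocks. Choose a vector $g$ whose blocks satisfy $\|g_{j,y}\|^2=z_j(y)P_j(\{y\})/m$.

On each block, a client independently draws $(a,c)$ from Lemma 5, and has Hessian $aI$ and minimiser $c\,g_{j,y}$. By Lemma 5(i), Equation 1 holds and

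$$F_K(x)=M_Kx+g,\qquad x^*_{j,y}=g_{j,y}/z_j(y),\qquad x^{*\top}Ax^*=1,\qquad\|c_i\|\le3\|x^*\|.$$

Each $M_K$ is scalar on each block. We give the clients the losses $f_i(Ux)$, where $U$ is a uniformly random orthogonal matrix. The server's replies are then $U^\top F_K(Ux)$.

*What the server can reach.* We adapt the Gaussian coupling of Shamir (2026), which builds on Chewi et al. (2024) and Dereziński et al. (2026). Fix the server's random seed, and regard its output as a final query $x_{T+1}$. Let $S_t$ be the span of the first $t$ queries and replies.

Given the transcript and the restriction $U|_{S_t}$, the matrix $U$ is uniform among the orthogonal extensions of that restriction. Indeed, a round can be revealed as the image of a known vector followed by the preimage of a known vector, and both steps preserve this property.

If $x_t\notin S_{t-1}$, let $e$ be its normalised component orthogonal to $S_{t-1}$. Conditionally on the past, $Ue$ is uniform on the unit sphere of $(US_{t-1})^\perp$. Multiply it by an independent chi variable of that dimension, and add an independent standard Gaussian on $US_{t-1}$. Call the result $\xi_t$. If $x_t\in S_{t-1}$, let $\xi_t$ be a fresh standard Gaussian. Then $\xi_1,\dots,\xi_{T+1}$ are independent standard Gaussians, and

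$$Ux_t\in US_{t-1}+\mathbb R\xi_t.$$

Let $V$ be the span of all block components of all the $\xi_t$. It is invariant under every $M_K$. By induction on $t$,

$$US_t\subseteq V+\operatorname{span}\Big\{\prod_{s\in S}M_{K_s}\,g:\ S\subseteq\{1,\dots,t\}\Big\}.$$

Hence $U\hat x\in Rg+V$. On the blocks of pair $j$, the operator $R$ acts as a function $R_j(y)$ of the kind covered by Lemma 6.

*The error.* The expected squared projection of $g_{j,y}$ onto $V$ is $(T+1)\|g_{j,y}\|^2/d_0$. By Markov's inequality and a union bound, with probability at least $3/4$ every block has $\operatorname{dist}(g_{j,y},V)^2\ge\frac12\|g_{j,y}\|^2$. On this event, Lemma 6 and Jensen's inequality show that the relative error is at least

$$\frac1{2m}\sum_j\int(1-z_jR_j)^2dP_j\ \ge\ \frac1{4m}\sum_je^{-C\sum_tw_j(K_t)}\ \ge\ \frac14e^{-CT\bar w}.$$

Lemma 6 holds for all sequences $(K_t)$ and all coefficients at once, so adaptive choices are covered. Averaged over $U$ and the seed, the server succeeds with probability at least $1/2$, so success and the above event occur together with positive probability. Therefore $CT\bar w\ge\log(1/(4\varepsilon))\ge\frac12\log(1/\varepsilon)$. ∎

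### A.2.6 PROOF OF THEOREM 2

The second term of Equation 10 is at most

$$\rho^{-1/2}\min\{\sqrt{K\lambda},\,1/(K\lambda)\}.\tag{12}$$

For the first bound, use the pairs $(2^j/\kappa,\emptyset)$ with $j\ge0$ and $2^j/\kappa\le\min\{10^{-3},1/\rho\}$. Their number is

$$m\ge\max\{1,\log_2(\kappa/(25\rho))\}\gtrsim\log(2\kappa/\rho).$$

Summing geometric series gives $\sum_jw_j(K)\lesssim\rho^{-1/2}$ for every $K$. Lemma 7 yields $T_{\mathcal K}\gtrsim\sqrt\rho\log(2\kappa/\rho)\log(1/\varepsilon)$.

For the second bound, fix $k\in[1,\kappa]$, and put $\ell=100\lceil4\log_2k\rceil$ and $\lambda=\ell/k$. If $k<2$ or $\lambda>10^{-3}$, then $\chi(k)\le\sqrt k$ is bounded by an absolute constant, and the first bound suffices.

Otherwise let $Z$ consist of the $N(k)-1$ smallest menu values above $k$, or all of them if $N(k)=\infty$. Then $(\lambda,Z)$ is admissible, and $\sqrt\lambda\le\sqrt\ell/\chi(k)$. For $K\in\mathcal K$, we bound the second term of $w(K)$ in three cases.

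- If $K\le k$, Equation 12 gives at most $\sqrt{\ell K_-(k)/(\rho k)}\le\sqrt\ell/\chi(k)$.
- If $K\in Z$, the term is zero.
- Otherwise $K$ is at least each of the first $N(k)$ menu values above $k$. Their reciprocals sum to less than $2/k$, so $N(k)/K<2/k$. Equation 12 then gives at most $2/(\sqrt\rho N(k))\le2/\chi(k)$.

Thus $\bar w\lesssim\sqrt{\log2k}/\chi(k)$, and Lemma 7 with $m=1$ completes the proof. ∎

## A.3 COROLLARY 1

If all menu values are at most $K_{\max}$, Lemma 7 with the single pair $(1/\kappa,\emptyset)$ gives

$$T_{\mathcal K}\gtrsim\sqrt{\frac{\rho\kappa}{\max\{\rho,K_{\max}\}}}\,\log(1/\varepsilon).\tag{13}$$

**Part (a).** Consecutive menu values have ratio at most 2. Hence $\chi(k)\le\min\{\sqrt k,\sqrt{2\rho}\}$ for $k\le K_0$, and $\chi(k)\le\sqrt{\rho k/K_0}$ for $k>K_0$. Theorem 1 gives the upper bound. Equation 13 and the first term of Theorem 2 give the lower bound.

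**Part (b).** For $2\le k<K_0$, the first $\lceil2K_0/k\rceil$ menu values above $k$ are at most $2K_0$. Hence $N(k)\le3K_0/k$ and $\chi(k)\le\min\{\sqrt k,3\sqrt\rho K_0/k\}$. These terms have dyadic sum $O((\sqrt\rho K_0)^{1/3})$. For $k\ge K_0$ we have $\chi(k)\le\sqrt{2\rho}$. Theorem 1 gives the upper bound.

Theorem 2 supplies the logarithmic term of the lower bound. For the other term, put $\lambda=(\sqrt\rho K_0)^{-2/3}\ge1/\kappa$. If $\lambda>10^{-3}$, that term is bounded by a constant and is absorbed. Otherwise $(\lambda,\emptyset)$ is admissible, and Equation 12 gives $w(K)\le2\sqrt\lambda$ on the whole menu. Lemma 7 gives the claim.

**Part (c).** Put $\ell=\log\kappa$ and $H=(\kappa/\ell^{m-1})^{1/m}$, and take $\kappa$ large enough that $H\ge m$.

For the lower bound, let the menu be $1=K_1<\dots<K_m$. If every ratio $K_{j+1}/K_j$ is below $H\ell$, then $K_m\le\kappa/H$ and Equation 13 suffices.

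Otherwise take the first $j$ whose ratio is at least $H\ell$, and set $k=K_jH\ell/m$. Then $k\le(H\ell)^{m-1}\le\kappa$ and $K_-(k)=K_j$. Also $N(k)=\infty$, because $(m-1)/K_{j+1}<1/k$. Hence $\chi(k)\ge\sqrt{H\ell/m}$, and Theorem 2 gives $T_{\mathcal K}\gtrsim\sqrt{H/m}\log(1/\varepsilon)$.

For the upper bound, put $Q=\lceil H\ell\rceil$, $K_j=Q^{j-1}$ and $W_j=16mHK_j$ for $1\le j\le m$. Take $Z_1=\emptyset$, and $Z_j=\{K_j\}$ for $j\ge2$. The first term in Lemma 2 is at least $1/a$ for $a\ge2/W_1$. For $j\ge2$ and $a\in[2/W_j,2/W_{j-1}]$, we have $a\le1/2$, so

$$aW_j(1-a)^{K_j}\ge aW_je^{-2aK_j}.$$

The right side is log-concave in $a$. Its values at the two endpoints are

$$2e^{-1/(4mH)}\ge1\qquad\text{and}\qquad2Qe^{-Q/(4mH)}\ge2Q\kappa^{-1/(2m)}\ge1,$$

using $\kappa^{1/m}\le Q\le2H\ell$. It is therefore at least 1 throughout the interval. Since $2/W_m\le1/\kappa$, the hypothesis of Lemma 2 holds. Each $L_j$ is at most $16m\rho H$, so $T_{\mathcal K}\lesssim m^{3/2}\sqrt{\rho H}\log(1/\varepsilon)$. ∎

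**Second row of Table 1.** Take $k=\kappa/(1+\log\kappa)$, so that $K_-(k)=1$. The first $n$ multiples of $\kappa$ have reciprocal sum at most $(1+\log n)/\kappa$, so $N(k)\ge\kappa$ and $\chi(k)=\sqrt k$. Theorem 2 gives the lower bound. Theorem 1 with $\chi(k)\le\sqrt k$ gives the upper bound. ∎
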